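# Exponential lower bounds for Inexact Restoration methods with convex models

Claude

*Autonomous unpublished manuscript*

**Abstract**

General-purpose Inexact Restoration methods keep their subproblems affordable by convexifying the Hessian of the Lagrangian. Birgin, Bueno, and Martínez do this by adding a multiple of the identity. We ask how much a better convexification could achieve if the models and step lengths were chosen with complete knowledge of the problem. For every odd $n\ge9$, we construct a quadratic program with $n$ nonnegative variables, linear equality constraints, one negative eigenvalue, and a single KKT point. From a suitable initial point, every such method needs more than $2^{(n-5)/2}$ iterations to halve the error. A bound of the same order holds without equality constraints, provided that the objective never exceeds its initial value. For linear constraints, curvature at least $-\sigma$, and a feasible initial point with optimality gap at most $\Delta$, the best worst-case number of iterations for reaching a KKT residual $\varepsilon$, with exact complementarity, is exactly $\lceil\sigma\Delta/(2\varepsilon^2)\rceil$. On quadratic programs, adding a suitable multiple of the identity takes at most four times this number, plus one.

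**Key words:** Nonlinear programming, Inexact Restoration, convexification, quadratic programming, lower bounds.

## 1 Introduction

Inexact Restoration (IR) methods alternate between reducing infeasibility and minimizing a model of the problem on a linearization of the constraints [9, 11]. Birgin, Bueno, and Martínez [3] turned this idea into four general-purpose algorithms, called local, semilocal, global, and hybrid. They deliberately avoid nonconvex subproblems [3, Section 2, Remark 2], and add to the Hessian of the Lagrangian a shift $\sigma_kI$ that makes it positive definite on the null space of the Jacobian of the equality constraints.

Their quadratic convergence theorem uses Assumption S2, which says that no shift is needed at the solution. Under S2, the local algorithm with zero shift solves a quadratic program in one iteration. Without S2, their theory gives global convergence but no rate. More elaborate convexifications are available [10, 13], and this raises the question that we address. If S2 fails, even along a single direction, how much can be gained by choosing the convex models in the best possible way?

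An IR method with complexity of order $\varepsilon^{-2}$ in the optimality tolerance was given in [4]. Examples of essentially that order for steepest descent and Newton's method were constructed in [5]. A recent paper [15] proves a lower bound of order $\varepsilon^{-2}$ for a quadratic objective on a known polytope, when the objective is accessed through a first-order oracle. Such a bound does not apply to the methods of [3], because one evaluation of the gradient and Hessian reveals a quadratic. Finding a KKT point of a box-constrained quadratic program is CLS-complete [8], which gives conditional evidence of hardness when many negative eigenvalues are allowed.

Unconditional exponential bounds, valid for every pivoting rule, are known for combinatorial local search [12] and for the active-set method [1, 6]. The closest work is that of Bach, Disser, Huiberts, and Mosis [1]. They use a concave quadratic on a polytope whose planar projection has exponentially many vertices on a parabola, and their method moves along edges. A convex model is much less restricted: it can send the iterate to any feasible point at which the linearized objective is smaller.

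We prove three results for arbitrary convex models and step lengths.

1. Exponentially many iterations may be needed on a quadratic program with one negative eigenvalue and a unique KKT point, although the Linear Independence Constraint Qualification (LICQ) holds at every feasible point (Theorem 3.1). With the restoration used in [3], this can happen from all but an arbitrarily small fraction of the initial points in a large box (Corollary 3.1).
2. For linearly constrained problems with curvature bounded below and a feasible initial point, we determine the optimal worst-case number of iterations exactly (Theorem 4.1). On quadratic programs, the shift of [3] is optimal up to a factor of essentially four (Theorem 4.2).
3. The exponential bound persists when the only constraint is $x\ge0$ and the Hessian is banded, strictly copositive, and has one negative eigenvalue. Here the iterates must stay below a prescribed level, which exceeds the initial objective value (Theorem 5.1).

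The first example takes the parabolic projection from [1]. It realizes that projection by repeated folding, an idea that comes from [2, 14]. To our knowledge, the bounds for arbitrary convex models, the exact complexity, and the example without equality constraints are new.

We work with the problem
$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)\equiv Ax-b=0,\ x\ge0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and the feasible set $\mathcal F$ is nonempty. A feasible direction at $x\in\mathcal F$ is a vector $d$ such that $Ad=0$ and $d_j\ge0$ whenever $x_j=0$. We use two measures of optimality on $\mathcal F$. The first is the one in [3, Section 5.1]:
$$\pi(x,\lambda)=\|\min\{x,\nabla f(x)+A^T\lambda\}\|_\infty .$$
The second is the KKT residual with exact complementarity:
$$\begin{aligned}R(x)&=\min\{\|\nabla f(x)+A^T\lambda-\mu\| \mid \lambda\text{ arbitrary},\ \mu\ge0,\ \mu^Tx=0\}\\ &=\max\{-\nabla f(x)^Td \mid d\text{ is a feasible direction at }x,\ \|d\|\le1\}.\end{aligned} \tag{2}$$
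The two expressions agree by the orthogonal decomposition of $-\nabla f(x)$ along the tangent and normal cones.

Section 2 defines the class of methods. Sections 3, 4, and 5 prove the three results, and Section 6 discusses their limits.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\tau_+=\max\{\tau,0\}$. Minima of vectors are taken componentwise. The strong second-order condition means that the Hessian is positive definite on the vectors $d$ with $Ad=0$ and $d_j=0$ for every bound that has a positive multiplier.

## 2 A general algorithm with convex models

Every choice in the following algorithm may depend on the whole problem, on its solution, and on the previous iterations.

**Algorithm 2.1.**

Let $x^0\ge0$ be given and set $k\leftarrow0$.

**Step 1.** *Restoration Phase*

If $k=0$, let $y^0$ be the Euclidean projection of $x^0$ onto $\mathcal F$. Otherwise, let $y^k$ be any of the feasible points $y^0,x^1,\dots,x^k$.

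**Step 2.** *Optimization Phase*

Choose a symmetric matrix $B_k$ that is positive semidefinite on the null space of $A$. Choose $d^k$ such that $y^k+d^k\in\mathcal F$ and
$$\nabla f(y^k)^Td^k+\tfrac12(d^k)^TB_kd^k\le0. \tag{3}$$

**Step 3.** *Step length*

Choose $t_k\ge0$ such that $x^{k+1}=y^k+t_kd^k\in\mathcal F$. Increase $k$ by one and return to Step 1.

**Remarks.**

1. For affine $h$, the restoration subproblem of [3] is the projection in Step 1. Hence, on problem (1), the four algorithms of [3] are instances of Algorithm 2.1. The option of returning to an earlier point covers the hybrid algorithm, whose inner iterations we count.
2. The choice $B_k=0$ permits every feasible step with $\nabla f(y^k)^Td^k\le0$. It therefore covers every convex model, quadratic or not, that has gradient $\nabla f(y^k)$ at $y^k$ and is not increased by the step. Examples are projected gradient and Frank–Wolfe methods, and SQP and trust-region methods with convex models and a feasible initial point. Directions of negative curvature are also covered if their slope is nonpositive.

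A *descent chain* of length $k$ is a sequence $z^0,\dots,z^k\in\mathcal F$ such that
$$\nabla f(z^j)^T(z^{j+1}-z^j)\le0,\qquad j=0,\dots,k-1.$$
It is *strict* if all these inequalities are strict.

**Lemma 2.1.** *For $k\ge1$, the iterate $x^k$ of Algorithm 2.1 is the end of a descent chain of length $k$ that starts at $y^0$ and uses only the points $y^0,x^1,\dots,x^k$. Conversely, every strict descent chain is generated by Algorithm 2.1 with positive definite matrices, exact minimization of the models, and unit steps.*

*Proof.* By (3), $\nabla f(y^k)^T(x^{k+1}-y^k)\le0$. The first statement follows by induction, since a chain can be lengthened by repeating a point.

For the converse, put $g=\nabla f(z^j)$ and $d=z^{j+1}-z^j$, so that $g^Td<0$. The matrix
$$B=I-\frac{dd^T}{d^Td}-\frac{gg^T}{g^Td}$$
is positive definite and satisfies $Bd=-g$. Thus $d$ is the unconstrained minimizer of the model, and it is feasible. $\square$

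**Lemma 2.2.** *Let $x\in\mathcal F$ and $\pi(x,\lambda)\le\eta$. Suppose that $Ad=0$ and that $x_j>\eta$ whenever $d_j<0$. Then $\nabla f(x)^Td\ge-\eta\|d\|_1$.*

*Proof.* Put $\mu=\nabla f(x)+A^T\lambda$. We have $\mu_j\ge-\eta$ for all $j$, and $\mu_j\le\eta$ whenever $x_j>\eta$. Therefore $\nabla f(x)^Td=\mu^Td\ge-\eta\|d\|_1$. $\square$

## 3 An exponential lower bound

### 3.1 A folded polytope

Fix an integer $p\ge4$ and put
$$n=2p+1,\qquad K=2^p+1.$$
We name the variables $x=(w,u_1,v_1,\dots,u_p,v_p)$ and define the linear forms
$$a_i=u_i+v_i,\qquad c_i=u_i-v_i,\qquad s=c_p .$$
Their argument is $x$ unless another one is displayed. Define $h(x)=Ax-b$ by
$$h_1(x)=a_1+w-3,\qquad h_i(x)=a_i-c_{i-1}-2^{i-1},\quad i=2,\dots,p. \tag{4}$$
Since $c_{i-1}=a_{i-1}-2v_{i-1}$, induction gives
$$a_i=2^i+1-w-2\sum_{j<i}v_j+\sum_{j\le i}h_j(x). \tag{5}$$
It follows that $\mathcal F$ is bounded and that
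$$|s(x)|\le K+\|h(x)\|_1\quad\text{for all }x\ge0. \tag{6}$$
On $\mathcal F$, equation (5) also gives
$$K-s=w+2\sum_{j\le p}v_j,\qquad K+s=w+2\sum_{j<p}v_j+2u_p. \tag{7}$$

For $\tau\in[-K,K]$, put $\tau_p=\tau$ and $\tau_{i-1}=|\tau_i|-2^{i-1}$ for $i=p,\dots,2$. Then $|\tau_i|\le2^i+1$ for all $i$. Let $\xi(\tau)$ be the point with
$$u_i=(\tau_i)_+,\qquad v_i=(-\tau_i)_+,\qquad w=3-|\tau_1|.$$
This is a continuous piecewise linear curve in $\mathcal F$, on which $s=\tau$ and $u_iv_i=0$ for all $i$.

The endpoints $x^\pm=\xi(\pm K)$ have $w=0$ and $(u_i,v_i)=(2^i+1,0)$ for $i<p$. The last pair is $(K,0)$ at $x^+$ and $(0,K)$ at $x^-$. By (5) and (7), $x^+$ is the only feasible point with $s=K$.

**Lemma 3.1.** *LICQ holds at every point of $\mathcal F$.*

*Proof.* Otherwise there are $x\in\mathcal F$ and $\lambda\ne0$ such that $A^T\lambda$ vanishes at every positive coordinate of $x$. Put $\lambda_{p+1}=0$. The entries of $A^T\lambda$ corresponding to $w$, $u_i$, and $v_i$ are $\lambda_1$, $\lambda_i-\lambda_{i+1}$, and $\lambda_i+\lambda_{i+1}$.

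Let $\lambda_j,\dots,\lambda_l$ be a maximal block of consecutive nonzero entries. Then $u_l=v_l=0$, and $u_iv_i=0$ for $j\le i<l$. If $j=1$, then $w=0$ and $a_1=3$. If $j>1$, then $u_{j-1}=v_{j-1}=0$ and $a_j=2^{j-1}$. In both cases $a_j$ is an odd multiple of $2^{j-1}$. Since $a_{i+1}=2^i\pm a_i$ for $j\le i<l$, so is $a_l$. This contradicts $a_l=0$. $\square$

The next lemma gives a direction that increases $s$ at almost no cost in the products $u_iv_i$. We allow $h(x)\neq0$ for use in Section 5.

**Lemma 3.2.** *Let $x\ge0$ and $\eta\ge0$ satisfy*
$$\|h(x)\|_1+n\eta<\min\{1,K-s(x)\}. \tag{8}$$
*Then there is $d\in\{-1,0,1\}^n$, with $p+1$ nonzero entries, such that*

(i) $Ad=0$ *and* $s(d)=1$;

(ii) $v_i(x)u_i(d)+u_i(x)v_i(d)\le\eta$ *for all* $i$;

(iii) $x_j>\eta$ *whenever* $d_j<0$.

*Proof.* Put $\delta_p=1$. For $i=p,\dots,1$, move one variable of the $i$th pair by one unit, as follows.

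- If $\delta_i=1$, decrease $v_i$ when $v_i>\eta$, and otherwise increase $u_i$.
- If $\delta_i=-1$, decrease $u_i$ when $u_i>\eta$, and otherwise increase $v_i$.

In each case $c_i(d)=\delta_i$. Define $\delta_{i-1}=a_i(d)$, which is $1$ after an increase and $-1$ after a decrease. Finally, put $w(d)=-\delta_0$. Properties (i) and (ii) hold by construction. So does (iii), unless $\delta_0=1$ and $w\le\eta$.

Suppose that this happens. Let $j\le p$ be the largest index with $\delta_0=\dots=\delta_{j-1}=1$. A variable was increased in each of the first $j$ pairs, so $v_i\le\eta$ for $i<j$. By (5),
$$a_j\ge2^j+1-(2j-1)\eta+\sum_{i\le j}h_i(x).$$
If $j=p$, then also $v_p\le\eta$, and $s=a_p-2v_p\ge K-n\eta-\|h(x)\|_1$. This contradicts (8). If $j<p$, then $\delta_j=-1$ and $u_j\le\eta$. Consequently,
$$a_{j+1}=2u_j-a_j+2^j+h_{j+1}(x)\le-1+n\eta+\|h(x)\|_1<0,$$
which is impossible. $\square$

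### 3.2 Number of iterations

For $\gamma>3$, consider problem (1) with the constraints (4) and
$$f(x)=-s^2-\gamma s+3a_1+\sum_{i=2}^p(2^ia_i-4^{i-1}). \tag{9}$$
The Hessian has rank one. When $h(x)=0$, we have $3a_1=a_1^2+wa_1$ and $2^ia_i-4^{i-1}=a_i^2-c_{i-1}^2$. Since $a_i^2-c_i^2=4u_iv_i$, it follows that
$$f(x)=wa_1+4\sum_{i=1}^pu_iv_i-\gamma s\qquad\text{whenever }h(x)=0. \tag{10}$$
Thus $f\ge-\gamma s$ on $\mathcal F$, with equality at $x^-$ and $x^+$. Also, $|a_1-w|\le3$ on $\mathcal F$. Hence, at a feasible point, the direction of Lemma 3.2 satisfies
$$\nabla f(x)^Td\le3+4p\eta-\gamma. \tag{11}$$

**Lemma 3.3.** *Every descent chain for (9) with $z^0=x^-$ satisfies $s(z^k)\le-K+\gamma k$.*

*Proof.* Let $k\ge1$, $d^j=z^{j+1}-z^j$, and $S=s(z^k)+K=\sum_{j<k}s(d^j)$. By (9),
$$f(z^{j+1})-f(z^j)=\nabla f(z^j)^Td^j-s(d^j)^2\le-s(d^j)^2 .$$
Summing, and using the Cauchy–Schwarz inequality and (10), we obtain
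$$\frac{S^2}{k}\le\sum_{j<k}s(d^j)^2\le f(x^-)-f(z^k)\le\gamma S .$$
Therefore $S\le\gamma k$. $\square$

**Theorem 3.1.** *Consider the problem given by (4) and (9), with $\gamma=4$. Its only KKT point is the global minimizer $x^+$, at which strict complementarity and the strong second-order condition hold. Every run of Algorithm 2.1 from $x^0=x^-$ satisfies, for all $k\le2^{p-2}=2^{(n-5)/2}$ and all $\lambda$,*
$$\|x^k-x^+\|\ge\tfrac12\|x^0-x^+\|,\qquad f(x^k)-f(x^+)\ge\tfrac12\big(f(x^0)-f(x^+)\big),\qquad \pi(x^k,\lambda)>\frac1{3n}.$$

*Proof.* At every feasible $x\ne x^+$, Lemma 3.2 applies with $\eta=0$. By (11), it gives a feasible direction with slope at most $-1$, so $x$ is not a KKT point.

By (7) and (10),
$$f(x)-f(x^+)\ge\gamma\Big(w+2\sum_jv_j\Big)\quad\text{on }\mathcal F.$$
By (5), the variables $w,v_1,\dots,v_p$ are coordinates on the affine set $h(x)=0$. They are exactly the variables that vanish at $x^+$. Their multipliers are the derivatives of $f$ in these coordinates, so they are positive. The subspace in the strong second-order condition is then $\{0\}$.

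For $k\le2^{p-2}$, Lemmas 2.1 and 3.3 give $s(x^k)\le0$. Hence
$$\|x^k-x^+\|\ge K/\sqrt2=\tfrac12\|x^--x^+\|.$$
Moreover, $f(x^k)\ge0$, while $f(x^\pm)=\mp\gamma K$. This proves the second inequality.

Finally, let $\eta=1/(3n)$, so that (8) holds at $x^k$. If $\pi(x^k,\lambda)\le\eta$, Lemma 2.2 and (11) give $-(p+1)\eta\le4p\eta-1$. This is false, because $5p+1<3n$. $\square$

With $101$ variables, more than $10^{14}$ iterations are required.

We now add one variable. Given $M>0$, the *extended problem* has the additional variable $\zeta\ge0$ and the additional constraint
$$\zeta=1+M(K-s(x)). \tag{12}$$
In its objective, the term $-s^2$ of (9) is written as $-(K-(\zeta-1)/M)^2$. Its Hessian therefore has rank one and norm $2/M^2$. The bound on $\zeta$ is never active, so LICQ still holds everywhere. Feasible points, objective values, KKT points, and descent chains correspond to those of the original problem. The direction of Lemma 3.2 becomes $(d,-M)$.

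**Corollary 3.1.** *Let $\delta\in(0,1)$, $\gamma=4$, $M=2n/\delta$, and $\varrho\ge2(1+2MK)/\delta$. Apply Algorithm 2.1 to the extended problem from any $(\bar x,\bar\zeta)\in[0,\varrho]^{n+1}$ with $\bar\zeta\ge\delta\varrho$. These points form a fraction $1-\delta$ of the box. For $1\le k\le2^{p-2}$, the $k$th iterate has $s\le0$ and, for every choice of multipliers, $\pi>\delta/(5n)$.*

*Proof.* Put $\zeta^-=1+2MK$. The hypotheses give $M(\bar\zeta-\zeta^-)\ge n\varrho\ge\|\bar x-x^-\|_1$. For a feasible $(x,\zeta)$, equations (5) and (7) give $\|x-x^-\|_\infty\le K+s(x)$. Also, $\zeta-\zeta^-=-M(K+s(x))$. Therefore
$$(\bar x-x^-)^T(x-x^-)+(\bar\zeta-\zeta^-)(\zeta-\zeta^-)\le0 .$$
Thus the restoration returns $(x^-,\zeta^-)$, and Lemmas 2.1 and 3.3 give $s\le0$. If $\pi\le\eta=\delta/(5n)$, Lemma 2.2 and (11) give $1\le(5p+1+M)\eta$, which is false. $\square$

**Remark.** Exponential growth is the worst possible. If $f$ is quadratic and bounded below on $\mathcal F$, the classical active-set argument gives a strict descent chain of length at most $(n+2)2^n$, with decreasing objective values, from any feasible point to a KKT point.

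Indeed, suppose that $x$ is not stationary on the affine set obtained by fixing its zero variables in $Ax=b$. Either $f$ has a minimizer on that set, or the set contains a direction with negative slope and nonpositive curvature. One step then reaches a stationary point of the set or creates a new zero variable. From a stationary point that is not a KKT point, take a short feasible descent step. All stationary points of one such affine set have the same objective value. So at most $2^n$ of them are visited, and each is reached in at most $n+2$ steps.

## 4 Exact worst-case complexity

Let $\sigma,\Delta,\varepsilon>0$ and put
$$\Gamma=\frac{\sigma\Delta}{2\varepsilon^2}.$$

**Assumption W.** *The initial point is feasible for (1), $f(x^0)-\inf_{\mathcal F}f\le\Delta$, and*
$$f(z)\ge f(x)+\nabla f(x)^T(z-x)-\frac\sigma2\|z-x\|^2\quad\text{for all }x,z\in\mathcal F.$$

**Theorem 4.1.**

1. *Under Assumption W, there are positive definite matrices for which Algorithm 2.1, with exact minimization and unit steps, reaches $R(x^k)\le\varepsilon$ for some $k\le\lceil\Gamma\rceil$.*
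2. *There are a quadratic program and an initial point satisfying Assumption W such that every run of Algorithm 2.1 has $R(x^k)>\varepsilon$ for all $k<\lceil\Gamma\rceil$. The Hessian has rank one and norm $\sigma$, and LICQ holds at every feasible point.*
3. *If $\Gamma\ge2$, item 2 holds for all $k<\Gamma-1$ on a problem with at most $4\log_2\Gamma+8$ variables.*

*Proof.* For item 1 we use the perturbation in Ekeland's variational principle [7]. Suppose that $x\in\mathcal F$ and $R(x)>\varepsilon$. Let $z$ minimize $f(z)+\varepsilon\|z-x\|$ over the feasible points with $\|z-x\|\le2\varepsilon/\sigma$. By (2), the minimum is smaller than $f(x)$. Assumption W then gives
$$\nabla f(x)^T(z-x)<-\varepsilon\|z-x\|+\frac\sigma2\|z-x\|^2\le0 .$$
If $\|z-x\|<2\varepsilon/\sigma$, first-order optimality at $z$ gives $R(z)\le\varepsilon$. Otherwise $f(z)<f(x)-2\varepsilon^2/\sigma$. The second alternative cannot occur $\lceil\Gamma\rceil$ times, since the total decrease would exceed $\Delta$. We obtain a strict descent chain of the required length, and Lemma 2.1 supplies the matrices.

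For items 2 and 3, let $0<G<\Gamma$. Choose $p\ge4$ so large that $\gamma=2K/G>3$ and
$$G\Big(1-\frac{3G}{2K}\Big)^{-2}<\Gamma. \tag{13}$$
Start the extended problem at the feasible point corresponding to $x^-$. The norm of its Hessian and its initial gap are
$$\sigma_0=2/M^2,\qquad \Delta_0=2\gamma K.$$
By (2) and (11) with $\eta=0$, every feasible point other than the solution has residual at least
$$\varepsilon_0=\frac{\gamma-3}{\sqrt{M^2+p+1}}.$$
By (13), we can take $M$ so large that
$$\frac{\sigma_0\Delta_0}{2\varepsilon_0^2}=G\Big(1-\frac{3G}{2K}\Big)^{-2}\Big(1+\frac{p+1}{M^2}\Big)<\Gamma. \tag{14}$$

Multiply the objective values by $\alpha>0$ and dilate all variables by $\theta>0$. Descent chains are preserved, and $(\sigma_0,\Delta_0,\varepsilon_0)$ becomes $(\alpha\sigma_0/\theta^2,\alpha\Delta_0,\alpha\varepsilon_0/\theta)$. Choose $\alpha$ and $\theta$ so that the first two numbers are $\sigma$ and $\Delta$. The quotient in (14) does not change, so the third number exceeds $\varepsilon$.

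Thus $R\le\varepsilon$ holds only at the solution. By Lemmas 2.1 and 3.3, reaching it takes at least $2K/\gamma=G$ iterations. Item 2 follows by taking $G>\lceil\Gamma\rceil-1$.

For item 3, take $G=\Gamma-1$ and $p=\lceil\log_2(3\Gamma^2)\rceil\ge4$. Then $\gamma>3$ and
$$\Big(1-\frac{3G}{2K}\Big)^2\ge1-\frac{3G}K>1-\frac1\Gamma=\frac G\Gamma,$$
so (13) holds. The number of variables is $2p+2\le4\log_2\Gamma+8$. $\square$

The matrices in item 1 come from nonconvex auxiliary problems, so they do not define a practical method. The usual proximal point estimate shows that the practical choice of [3] loses little.

**Theorem 4.2.** *Let $f$ be quadratic with Hessian $Q$, and suppose that Assumption W holds. Apply the local algorithm of [3]: take $y^k=x^k$, $B_k=Q+\sigma_kI$ positive definite on the null space of $A$, exact minimization, and $t_k=1$. If $\bar\sigma>0$ and $0\le\sigma_k\le\bar\sigma$ for all $k$, then $R(x^k)\le\varepsilon$ for some $k\le\lceil2\bar\sigma\Delta/\varepsilon^2\rceil$. In particular, $4\Gamma+1$ iterations suffice for a constant shift above $\sigma$ and sufficiently close to it.*

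*Proof.* Optimality of $d^k$ gives $\nabla f(x^k)^Td^k\le-(d^k)^TB_kd^k$. Hence
$$f(x^k)-f(x^{k+1})\ge\tfrac12(d^k)^TB_kd^k+\frac{\sigma_k}2\|d^k\|^2\ge\frac{\sigma_k}2\|d^k\|^2. \tag{15}$$
The gradient of the model at $d^k$ is $\nabla f(x^{k+1})+\sigma_kd^k$, so $R(x^{k+1})\le\sigma_k\|d^k\|$. Every iteration with $R(x^{k+1})>\varepsilon$ therefore decreases $f$ by more than $\varepsilon^2/(2\bar\sigma)$, which proves the bound. Every shift larger than $\sigma$ is admissible whenever $Q+\sigma I$ is positive semidefinite on the null space of $A$. In general, Assumption W gives this on the span of $\mathcal F-\mathcal F$, which is all that the subproblem and (15) involve. $\square$

The difficulty comes from requiring the model to have the gradient of $f$ at the current point. Without that requirement, convex subproblems handle one negative eigenvalue quickly.

**Proposition 4.1.** *Let $f$ be quadratic with Hessian $Q$, and let $\mathcal F$ have finite diameter $D$. Suppose that there is a unit vector $\nu$ such that $d^TQd\ge-\sigma(\nu^Td)^2$ whenever $Ad=0$. Then $k\ge1$ convex quadratic programs suffice to find a feasible point with $R(x)\le2^{1-k}\sigma D$.*

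*Proof.* Let $x(\tau)$ minimize $f(x)+\sigma(\nu^Tx-\tau)^2$ on $\mathcal F$. This problem is convex. Put $\chi(\tau)=\nu^Tx(\tau)-\tau$, so that $R(x(\tau))\le2\sigma|\chi(\tau)|$.

Let $d=x(\tau')-x(\tau)$ and $\beta=\nu^Td$. Adding the two optimality conditions gives
$$d^TQd+2\sigma\beta\big(\beta-(\tau'-\tau)\big)\le0.$$
Hence $\beta^2\le2\beta(\tau'-\tau)$, that is, $|\beta-(\tau'-\tau)|\le|\tau'-\tau|$. Thus $\chi$ is well defined and 1-Lipschitz. It is nonnegative at the left end of the interval $\{\nu^Tx\mid x\in\mathcal F\}$ and nonpositive at the right end. The $k$th midpoint generated by bisection is within $2^{-k}D$ of a zero of $\chi$. $\square$

In the problem of Theorem 3.1 we may take $\sigma=4$ and $D\le K\sqrt n$, and $R\ge(p+1)^{-1/2}$ except at the solution. Bisection therefore solves that problem exactly with $O(n)$ convex quadratic programs.

## 5 Problems with bounds only

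We now move the equations (4) into the objective. We keep the symbols $h$ and $A$, but the only constraint is $x\ge0$, and $\pi$ has no multiplier argument. For $0<\gamma\le1/(4K)$, consider
$$\text{Minimize } f(x)=\phi(x)-\gamma s(x)\ \text{ subject to }\ x\ge0,\qquad \phi(x)=4\sum_{i=1}^p i\,u_iv_i+p^2\|h(x)\|^2. \tag{16}$$
The increasing weights $i$ keep the number of negative eigenvalues equal to one. For $\gamma=2^{-p-3}$, every coefficient has $O(n)$ binary digits. The Hessian $Q$ is an integer matrix that does not depend on $\gamma$, and $Q_{jl}=0$ for $|j-l|>3$.

**Lemma 5.1.** *The matrix $Q$ has $n-1$ positive eigenvalues and one negative eigenvalue. It satisfies $\|Q\|\le2n^2$, and $d^TQd\ge2\|d\|^2$ for all $d\ge0$. Problem (16) has a unique KKT point $x^*$, given by*
$$w=0,\qquad v_i=0,\qquad u_i=2^i+1+\frac{i\gamma}{2p^2},\quad i=1,\dots,p. \tag{17}$$
*Strict complementarity and the strong second-order condition hold at $x^*$.*

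*Proof.* Evaluate the coordinates $w,a_i,c_i$ at a vector $d$. Then
$$\tfrac12d^TQd=\big[a_1^2+p^2(a_1+w)^2\big]+\sum_{i=2}^p\big[ia_i^2-(i-1)c_{i-1}^2+p^2(a_i-c_{i-1})^2\big]-ps^2 .$$
The brackets involve disjoint pairs of coordinates. The first is positive definite. So is the $i$th, because it has a positive diagonal entry and determinant $p^2-i(i-1)>0$. This gives the signs of the eigenvalues. It also shows that $f$ is strictly convex on every hyperplane $s=\tau$.

The rows of $A$ are orthogonal and have norm at most $2$. Hence $\|Q\|\le4p+8p^2\le2n^2$. If $d\ge0$, then $|c_i(d)|\le a_i(d)$, so each of the $p$ numbers $a_1(d)+w(d),a_2(d),\dots,a_p(d)$ is at most $\|Ad\|_1\le\sqrt p\,\|Ad\|$. Therefore
$$\|d\|^2\le p^2\|Ad\|^2\le\tfrac12d^TQd .$$

Extend the curve $\xi$ to $|\tau|=K+p\theta$, with $\theta>0$, by taking $w=0$, $(u_i,v_i)=(2^i+1+i\theta,0)$ for $i<p$, and $(u_p,v_p)=(\tau_+,(-\tau)_+)$. At this point $h_i=\theta$ for all $i$. The extended curve is continuous and piecewise linear, and
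$$\phi(\xi(\tau))=p(|\tau|-K)_+^2\quad\text{for all }\tau\in\mathbb R.$$
By (6), $\phi(x)\ge p\|h(x)\|_1^2\ge p(|s(x)|-K)_+^2$ for all $x\ge0$. So $\xi(\tau)$ is the unique minimizer of $f$ on $\{x\ge0\mid s(x)=\tau\}$.

By convexity on this set, a KKT point with $s=\tau$ must be $\xi(\tau)$. Both one-sided tangents of the curve are feasible directions, so $\tau$ is a stationary point of the differentiable convex function $p(|\tau|-K)_+^2-\gamma\tau$. The only such point is $\tau=K+\gamma/(2p)$. This gives (17), which is the global minimizer.

The derivatives of $f$ at $x^*$ with respect to $w$ and $v_i$ are $\gamma$ and $4iu_i+2\gamma$, which are positive. On the subspace $w=v_1=\dots=v_p=0$ we have $d^TQd=2p^2\|Ad\|^2$. This form is positive definite, because the columns of $A$ corresponding to $u_1,\dots,u_p$ form a nonsingular bidiagonal matrix. $\square$

Positive curvature prevents the use of Lemma 3.3. Instead, we bound each step separately.

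**Lemma 5.2.** *If $x\ge0$ and $f(x)\le1/2$, then $\phi(x)\le1$ and $\|h(x)\|_1\le1/2$. If, in addition, $z\ge0$, $f(z)\le1/2$, and $\nabla f(x)^T(z-x)\le0$, then $|s(z)-s(x)|<5$.*

*Proof.* We have $\|h(x)\|_1\le\sqrt{\phi(x)/p}$. By (6),
$$\phi(x)\le\tfrac12+\gamma s(x)\le\tfrac34+\tfrac14\sqrt{\phi(x)}.$$
Thus $\phi(x)\le1$, and $\|h(x)\|_1\le1/2$ because $p\ge4$.

Put $d=z-x$ and
$$X_i=4\big(u_i(x)v_i(z)+u_i(z)v_i(x)\big)\ge0,\qquad r_i=|h_i(x)|+|h_i(z)|.$$
Then $\sum_ir_i\le1$. Differentiation gives
$$\nabla\phi(x)^Td=\sum_i iX_i+2p^2h(x)^Th(z)-2\phi(x).$$
The left-hand side is at most $\gamma s(d)\le\gamma(2K+1)\le1$. Also, $p^2|h(x)^Th(z)|\le\sqrt{\phi(x)\phi(z)}\le1$. Consequently,
$$\sum_iX_i\le5. \tag{18}$$

Since $x,z\ge0$,
$$c_i(d)^2=a_i(d)^2-4u_i(d)v_i(d)\le a_i(d)^2+X_i .$$
At both points $0\le a_1\le3+h_1$. Together with (4), this gives
$$|a_1(d)|\le3+r_1,\qquad |a_i(d)|\le|c_{i-1}(d)|+r_i\quad(i\ge2).$$
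For nonnegative $\beta,r,X$ we have $\sqrt{(\beta+r)^2+X}\le\sqrt{\beta^2+X}+r$. Induction now yields
$$|c_i(d)|\le\Big(9+\sum_{j\le i}X_j\Big)^{1/2}+\sum_{j\le i}r_j .$$
Taking $i=p$ and using (18), we obtain $|s(d)|\le\sqrt{14}+1<5$. $\square$

**Theorem 5.1.** *Apply Algorithm 2.1 to (16) from $x^0=x^-$, where $f(x^0)=\gamma K\le1/4$. Suppose that all iterates satisfy $f(x^k)\le1/2$. Then, for all $k\le K/5$, and in particular for all $k\le2^{(n-1)/2}/5$,*
$$\|x^k-x^*\|\ge\tfrac12\|x^0-x^*\|,\qquad f(x^k)-f(x^*)\ge\tfrac12\big(f(x^0)-f(x^*)\big),\qquad \pi(x^k)>\frac\gamma{n^2}.$$

*Proof.* Lemmas 2.1 and 5.2 give $s(x^k)\le-K+5k\le0$. Put $\theta=\gamma/(2p^2)$. By (17), $\|x^k-x^*\|\ge(K+p\theta)/\sqrt2$. On the other hand, since $p^2\theta\le2K$,
$$\|x^0-x^*\|^2\le K^2+(K+p\theta)^2+p^3\theta^2\le2(K+p\theta)^2.$$
This proves the first inequality. The second follows from $f(x^k)\ge0$ and $f(x^*)\le f(x^+)=-f(x^0)$.

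Let $\eta=\gamma/n^2$. By Lemma 5.2, condition (8) holds at $x^k$. The direction of Lemma 3.2 leaves $h$ unchanged, so
$$\nabla f(x^k)^Td\le2p(p+1)\eta-\gamma.$$
If $\pi(x^k)\le\eta$, Lemma 2.2 gives $\gamma\le(p+1)(2p+1)\eta<\gamma$, a contradiction. $\square$

**Remarks.**

1. All four algorithms of [3] satisfy the level condition: the local one by (15), and the others by their line searches. So does every nonmonotone method that keeps $f(x^k)\le f(x^0)$. As $\gamma\to0$, the permitted increase becomes an arbitrarily large multiple of the initial gap.
2. Some level condition is necessary. At a point $z$ with $\nabla f(z)\ge0$, a descent chain can move to the origin, which is not a KKT point of (16). At a point with $\partial f(z)/\partial x_j<0$, it can move to $z'=z+\beta e^j$, where $e^j$ is the $j$th coordinate vector. For large $\beta$, we have $\nabla f(z')^T(x^*-z')=-\beta^2Q_{jj}+O(\beta)<0$. Thus a chain that may climb arbitrarily high reaches $x^*$ in three steps.

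The example can be placed arbitrarily close to a fixed solution that satisfies the usual second-order sufficient condition.

**Corollary 5.1.** *Let $g=\nabla f(0)$ in (16). For $\theta\ge0$, consider the minimization of $f_\theta(x)=\frac12x^TQx+\theta g^Tx$ subject to $x\ge0$. For $\theta=0$, the solution is the origin, where LICQ and the second-order sufficient condition hold. For every $\theta>0$, the only KKT point is $\theta x^*$. Every run of Algorithm 2.1 from $\theta x^-$ that keeps $f_\theta(x^k)\le f_\theta(x^0)$ needs more than $K/5$ iterations to halve its distance to that point.*

*Proof.* The first statement follows from Lemma 5.1. The others follow from Lemma 5.1 and Theorem 5.1, because $f_\theta(\theta x)=\theta^2(f(x)-f(0))$. $\square$

If $Q$ satisfied S2, one iteration would solve each of these perturbed problems from every initial point.

## 6 Conclusions

Better convex models cannot remove the worst-case cost of convexification in the methods of [3]. When S2 fails along one direction, the number of iterations needed on a quadratic program can rise from one to $2^{\Omega(n)}$. This remains true with nonnegativity constraints alone if the objective is kept below a fixed level. In terms of the residual $R$, the optimal complexity for linear constraints under Assumption W is $\lceil\sigma\Delta/(2\varepsilon^2)\rceil$, and on quadratic programs the scalar shift is within a factor of essentially four of it.

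These results concern iteration counts. They do not exclude a fast final phase on a fixed problem. They also do not cover indefinite models, barrier methods, or methods that build their models at extrapolated points. Proposition 4.1 shows that leaving the class of Algorithm 2.1 can give an exponential gain. The best base of the exponential bound lies between $\sqrt2$ and $2$, and we have not determined it.
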